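\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ca}{C_{\alpha}}
\newcommand{\f}{\hat f}
\newcommand{\fmin}{\hat f_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Complexity of Globally Minimizing Prediction Functions of RBF Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the prediction function of a trained Support Vector Regression (SVR) model with a radial basis function (RBF) kernel, we determine the cost of finding a point whose value is within $\eta$ of the global minimum.
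Let $\Ca$ be the sum of the dual coefficients, let $\norm{w}$ be the norm of the weight vector, and put $r=\min\{\Ca/\eta,\norm{w}^2/\eta^2\}$.
We give a randomized algorithm that solves the problem over any box, in any dimension, with $2^{O(r)}$ times polynomially many operations.
The constant in the exponent is absolute: it is the same for the Gaussian, Mat\'ern and rational quadratic kernels, at every width and smoothness.
For each of these kernels, we show that the order of the exponent is optimal under the Gap Exponential Time Hypothesis.
For the Gaussian kernel, the algorithm extends to every compact convex set on which the minimum lies at least $\eta$ below the intercept.
In that setting we prove a matching oracle lower bound without any hypothesis.
The worst-case difficulty of global minimization is thus governed by the single scalar $r$, which is known after training and can be bounded before it.
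\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
When the response of a system can be observed but not written down, it is usual to fit a regression model and minimize the fitted function in its place.
What the user of such a surrogate wants is its best input, that is, a global minimizer.
For kernel models, however, the fitted function is nonconvex.
Local methods and metaheuristics do not bound the gap to the optimum.
Branch-and-bound methods close the gap, but their worst-case cost is exponential in the number $d$ of variables.

Kakimoto, Omae and Takahashi~\cite{KOT} recently asked whether the difficulty of this problem can be read off from the trained model.
For Support Vector Regression (SVR)~\cite{Smola} with the Gaussian radial basis function (RBF) kernel, they constructed a difference of convex functions (DC) decomposition with a parameter $\rho$ and analyzed the DC algorithm (DCA).
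Their curvature bounds are proportional to the dual-coefficient sum $\Ca$, and in two-dimensional experiments $\Ca\rho$ tracks the iteration count and its dependence on the initial point.
Their guarantee is that accumulation points are critical.
It leaves open whether any quantity of this kind controls the cost of reaching the global minimum.

In this paper, we show that one does.
For a tolerance $\eta$ and a trained weight vector $w$, it is
\begin{align}
 r=\min\left\{\frac{\Ca}{\eta},\ \frac{\norm{w}^2}{\eta^2}\right\}. \label{eq:r}
\end{align}

We make four contributions.
First, we solve the global problem over any box with $2^{O(r)}$ times polynomially many operations (Theorem~\ref{thm:main}).
The exponent does not otherwise depend on the dimension, the number of samples, the size of the box, or the kernel, which may be any scale mixture of Gaussians.
Second, for the Gaussian kernel we obtain the same bound on the number of convex subproblems over an arbitrary compact convex set, provided that the minimum lies at least $\eta$ below the intercept.
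Third, we show that the order of the exponent is optimal.
For boxes this holds for every kernel in the class under the Gap Exponential Time Hypothesis (Theorem~\ref{thm:box}).
For convex sets given by an oracle it holds unconditionally, and the proviso on the minimum cannot be dropped (Theorem~\ref{thm:oracle}).
Fourth, we bound $r$ before training, from the regularization constant $C$ and the labels (Corollary~\ref{cor:pre}).

The upper bounds do not use the way the coefficients were obtained.
They therefore also apply to kernel ridge regression, Gaussian process posterior means, and support vector classifiers.
Our aim is to identify the worst-case complexity: the absolute constants are large, and we make no claim of practical speed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}
DCA is a local method developed by Pham Dinh and Le Thi~\cite{PDLT}, and its application to the Gaussian SVR prediction function is due to~\cite{KOT}.
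Among global methods, Schweidtmann et al.~\cite{Schweidtmann} developed branch-and-bound for trained Gaussian and Mat\'ern models.
Rudi, Marteau-Ferey and Bach~\cite{Rudi} used smoothness to obtain fast global rates, with constants that can be exponential in $d$.

Dimension-free exponents are known for finding the mode of a kernel density estimate.
Lee et al.~\cite{Lee} obtained an exponent of order $\epsilon^{-2}$, up to logarithmic factors, for the Gaussian kernel and relative error $\epsilon$.
Luo, Musco and Widdershoven~\cite{Luo} extended this to other kernels, and the approximate centers of Shenmaier~\cite{Shenmaier} give another approach.
These methods concern unconstrained maximization with positive coefficients, where moving closer to every sample can only help.
SVR coefficients have both signs, so this monotonicity is not available.

The closest results concern tensors.
The Gaussian kernel is a product over coordinates, so minimizing its prediction function over a box means optimizing the overlap of $w$ with a constrained product vector.
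For tensors of fixed order, approximation with error proportional to the Frobenius norm goes back at least to~\cite{dlV}.
For unbounded order, Bakshi et al.~\cite{Bakshi} learn the closest product state on $d$ qubits in time $d^{\mathrm{poly}(1/\epsilon)}$.
Bao, Helsen and Nguyen~\cite{Bao} improved this to $2^{\tilde O(\epsilon^{-8})}\mathrm{poly}(d)$.
These two algorithms receive copies of a quantum state, which is a different input model from ours.
Cedillo Vayson de Pradenne and Cotler~\cite{Cotler}, and Bernasconi and Malavolta~\cite{BM}, compress a tensor to a tensor train while preserving its overlaps with product vectors.
Such compression, followed by dynamic programming, offers a route to polynomial time for the Gaussian kernel on a box when $\norm{w}/\eta$ is fixed.
To our knowledge, this line of work does not give the optimal exponent or the linear dependence on $\Ca/\eta$.
It also relies on a product structure, which isotropic Mat\'ern kernels and general convex sets lack.

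Our proofs use several known tools.
Guessing a nearest sample and a distance scale is customary in geometric clustering~\cite{BHI}.
Eldan~\cite{Eldan} used the Gaussian width of the gradients as a measure of complexity, and Lemma~\ref{lem:start}, a standard shifted small-ball estimate~\cite{KLL}, is used here in that spirit.
The matrices in Section~\ref{sec:norm} play the role of the gradient covariances of active subspace methods~\cite{Constantine}.
We also use color coding~\cite{AYZ}, the Frank--Wolfe method~\cite{Jaggi}, and the ball with a hidden spike familiar from lower bounds for computing diameters~\cite{LS}.
The main new ingredient is Lemma~\ref{lem:budget}, which bounds the number of relevant directions summed over all scales.
It is what keeps logarithmic factors out of the exponent $\norm{w}^2/\eta^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
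\subsection{SVR Prediction Function and the Minimization Problem}\label{sec:problem}
We consider kernels $\kappa(\norm{x-x'}^2)$ on $\R^d$ with
\begin{align}
 \kappa(t)=\int e^{-\gamma t}\,d\nu(\gamma), \label{eq:kernel}
\end{align}
where $\nu$ is a probability measure on $(0,\infty)$.
By Schoenberg's theorem~\cite{Schoenberg}, these are exactly the continuous radial kernels that are positive definite in every dimension, equal one at zero, and vanish at infinity.
They include the Gaussian kernel, for which $\nu$ is a point mass, and the Mat\'ern and rational quadratic kernels.

Training SVR on samples $(x_i,y_i)_{i=1}^n$ with constants $C$ and $\varepsilon$ produces an intercept $b$ and coefficients $a_i=\alpha_i-\alpha_i^*\in[-C,C]$ with $\sum_i a_i=0$.
As in~\cite{KOT}, we drop $b$ and write
\begin{align*}
 \f(x)=\sum_{i=1}^n a_i\kappa(\norm{x-x_i}^2),\qquad
 \Ca=\sum_{i=1}^n|a_i|,\qquad
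 B^2=\norm{w}^2=\sum_{i=1}^n a_i\f(x_i).
\end{align*}
The triangle and Cauchy--Schwarz inequalities in the feature space give
\begin{align}
 |\f(x)|\le B\le\Ca,\qquad
 |\f(x)-\f(x')|\le B\sqrt{2-2\kappa(\norm{x-x'}^2)}. \label{eq:rkhs}
\end{align}

Let $\Omega\subset\R^d$ be nonempty, compact and convex, and let $\fmin=\min_\Omega\f$.
An \emph{$\eta$-minimizer} is a point $x\in\Omega$ with $\f(x)\le\fmin+\eta$.
We assume $0<\eta<2B$, since otherwise every feasible point qualifies.
In particular, $r\ge1/4$.
We treat two cases:
\begin{itemize}
 \item[(Box)] $\Omega$ is a product of intervals, and $\kappa$ is any kernel of the form~\eqref{eq:kernel};
 \item[(Conv)] $\Omega$ is arbitrary, $\kappa(t)=e^{-\gamma t}$, and $\fmin\le-\eta$.
\end{itemize}

Upper bounds count operations on real numbers.
An elementary function, a uniform or normal variate, and a one-dimensional integral against $\nu$ each cost one operation, and a symmetric eigendecomposition costs polynomially many.
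For the Gaussian kernel the integrals are plain evaluations.
In case (Conv), we also count approximate minimizations of explicit convex functions over $\Omega$.
These can be carried out by the ellipsoid method from a separation oracle and inner and outer balls~\cite{GLS}.

\subsection{Reduction to a Bounded Range of Scales}\label{sec:scales}
Choose radii $0<R_{\min}\le R_{\max}$ with
\begin{align*}
 \kappa(R_{\max}^2)\le\frac{\eta}{4\Ca},\qquad
 1-\kappa(9R_{\min}^2)\le\frac{\eta^2}{8B^2}.
\end{align*}
Put $\Delta=R_{\max}/R_{\min}$, $T=\lceil\log_2\Delta\rceil$, and $R_t=2^{-t}R_{\max}$ for $0\le t\le T$.
For the Gaussian kernel we can take
\begin{align}
 \Delta=\frac{B}{\eta}\sqrt{72\log(4\Ca/\eta)}, \label{eq:Delta}
\end{align}
whatever the value of $\gamma$.
For a Mat\'ern kernel of fixed smoothness, $\Delta$ is likewise polynomial in $B/\eta$ and $\log(4\Ca/\eta)$.
For a fixed rational quadratic kernel, it is polynomial in $\Ca/\eta$.

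\begin{lemma}[Choice of a Target]\label{lem:target}
Fix $x_0\in\Omega$.
Either $x_0$ is an $\eta$-minimizer, or there is a point $x^*\in\Omega$ within distance $R_{\max}$ of some sample such that $\f(x^*)\le\fmin+\eta/2$.
In the latter case, if $\norm{z-x^*}\le R_T$, then every $x\in\Omega$ with $\norm{x-z}\le\operatorname{dist}(z,\Omega)+R_{\min}$ is an $\eta$-minimizer.
\end{lemma}

\begin{proof}
Call a point far if its distance to the set of samples is at least $R_{\max}$.
At far points, $|\f|\le\eta/4$.
If some minimizer is not far, take it as $x^*$.
Otherwise every feasible far point has value at most $\fmin+\eta/2$.
Then either $x_0$ is far, or the segment from $x_0$ to a minimizer contains a point $x^*$ at distance exactly $R_{\max}$ from the set of samples.
For the last claim, $\norm{x-x^*}\le3R_{\min}$, so~\eqref{eq:rkhs} gives $\f(x)\le\f(x^*)+\eta/2$.
\end{proof}

The algorithm keeps $x_0$ as a candidate.
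In the analysis we may therefore fix a target $x^*$ as in Lemma~\ref{lem:target}.
The algorithm does not know $x^*$.

\subsection{Lifted Prediction Function and the Subproblem}\label{sec:lift}
Given an anchor $z\in\R^d$ and a radius $R>0$, we write
\begin{align*}
 u=\frac{x-z}{R},\qquad v_i=\frac{x_i-z}{R},\qquad u^*=\frac{x^*-z}{R}.
\end{align*}
We treat $\norm{u}^2$ as a separate variable $s$.
For $p=(u,s)\in\R^{d+1}$, define the affine functions
\begin{align*}
 \ell_i(p)=s-2\ip{u}{v_i}+\norm{v_i}^2.
\end{align*}
They are nonnegative when $s\ge\norm{u}^2$, and on that set we define
\begin{align*}
 F(p)=\sum_i a_i\kappa(R^2\ell_i(p)).
\end{align*}
With $p^*=(u^*,\norm{u^*}^2)$, we have $F(p^*)=\f(x^*)$.

Call $p$ \emph{admissible} if $z+Ru\in\Omega$ and, in addition, $s=\norm{u}^2$ in case (Box) or $s\ge\norm{u}^2$ in case (Conv).
Then
\begin{align}
 p\text{ admissible and }F(p)\le\f(x^*)+\eta/2
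 \quad\Longrightarrow\quad z+Ru\text{ is an $\eta$-minimizer}. \label{eq:suffices}
\end{align}
In case (Box), this holds because $F(p)=\f(z+Ru)$.
In case (Conv), we have $F(p)\le\fmin+\eta\le0$, and hence $\f(z+Ru)=e^{\gamma R^2(s-\norm{u}^2)}F(p)\le F(p)$.

For a matrix $\Sigma\succeq0$ with $\tr\Sigma\le1$, define the seminorm $|p|_\Sigma=(u^\top\Sigma u+s^2)^{1/2}$.
Our subproblem is to minimize over admissible points a function
\begin{align}
 Q(p)=A(p)+\Lambda\,|p-\hat p|_\Sigma^2, \label{eq:Q}
\end{align}
where $A$ is affine, $\Lambda>0$, and $\hat p$ is a random initial point.
Algorithm~\ref{alg:trial} describes one trial.
It has two variants, one for each term in~\eqref{eq:r}.
They are specified in Sections~\ref{sec:coef} and~\ref{sec:norm}.

\begin{algorithm}[ht]
\caption{One Trial of the Global Search}\label{alg:trial}
\begin{algorithmic}[1]
\REQUIRE A variant (I or II) and its integer parameter $m\ge1$
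\STATE Draw a sample $z_0\in\{x_1,\dots,x_n\}$ and $t\in\{0,\dots,T\}$ uniformly, and set $R\leftarrow R_t$
\STATE In variant I, set $z\leftarrow z_0$; in variant II, run the walk~\eqref{eq:walk} and set $z\leftarrow z_t$
\IF{$t=T$}
 \RETURN a point $x\in\Omega$ with $\norm{x-z}\le\operatorname{dist}(z,\Omega)+R_{\min}$
\ENDIF
\STATE Draw $\hat p\sim\mathcal N(0,I_{d+1}/m)$ and form $Q$
\STATE Compute an admissible point $(u,s)$ by Proposition~\ref{prop:sub}
\RETURN $z+Ru$
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Global Search}\label{sec:analysis}
This section bounds the success probability of one trial.
Section~\ref{sec:sub} treats the initial point and the subproblem, which are common to both variants.
Section~\ref{sec:coef} derives the exponent $\Ca/\eta$, and Section~\ref{sec:norm} derives the exponent $B^2/\eta^2$.
Section~\ref{sec:main} combines them.

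\subsection{Initial Point and Solution of the Subproblem}\label{sec:sub}
In high dimension, $\hat p$ is very unlikely to be near $p^*$ in the Euclidean norm.
The trace bound on $\Sigma$ makes closeness in the seminorm much more likely.

\begin{lemma}[Random Initial Point]\label{lem:start}
If $\norm{u^*}\le1$, then $|\hat p-p^*|_\Sigma^2\le4/m$ with probability at least $e^{-m}/2$.
\end{lemma}

\begin{proof}
Since $\E|\hat p|_\Sigma^2\le2/m$, the symmetric set $S=\{p:|p|_\Sigma^2\le4/m\}$ has probability at least $1/2$.
Shifting the Gaussian density and using the symmetry of $S$, we obtain
\begin{align*}
 \Pr(\hat p\in p^*+S)=e^{-m\norm{p^*}^2/2}\,\E\bigl[\mathbf 1_S(\hat p)\cosh(m\ip{\hat p}{p^*})\bigr].
\end{align*}
The claim follows from $\norm{p^*}^2\le2$.
\end{proof}

\begin{proposition}[Solution of the Subproblem]\label{prop:sub}
There is a randomized procedure that, given $Q$ and $m$, returns an admissible point $p$ with the following property.
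If $\norm{u^*}\le1$, then with probability at least $e^{-5m}$,
\begin{align}
 Q(p)\le Q(p^*)+5\Lambda/m. \label{eq:sub}
\end{align}
It uses $\mathrm{poly}(d,m)$ operations in case (Box), and one convex minimization in case (Conv).
\end{proposition}

\begin{proof}
In case (Conv), the function $u\mapsto\min_{s\ge\norm{u}^2}Q(u,s)$ is explicit and convex, and we minimize it to accuracy $5\Lambda/m$.
In case (Box), the constraint $s=\norm{u}^2$ is nonconvex, and we proceed in three steps.

\emph{Step 1: random restriction.}
Let $J=\{j:\Sigma_{jj}>1/m\}$, so that $|J|\le m$.
Make the following choices independently.
For each $j\in J$, draw $b_j\in\mathbb Z$ with probability $2^{-|b_j|}/3$.
Give each of the $d$ coordinates a uniform color $c(j)\in\{1,\dots,m\}$.
For each color $c$, draw an integer $n_c\ge0$ with probability $2^{-n_c-1}$.

A \emph{configuration} is a point $u$ with $z+Ru\in\Omega$, together with one coordinate, called the leader, in each nonempty color class, such that
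\begin{itemize}
 \item $\sqrt m\,u_j\in[b_j,b_j+1]$ for $j\in J$;
 \item $mu_j^2\in[n_{c(j)},n_{c(j)}+1]$ if $j$ is a leader, and $mu_j^2\le1$ otherwise.
\end{itemize}
If there is no configuration, or if $\sum_c n_c>m$, return any admissible point.

We bound the probability that $u^*$ belongs to a configuration.
The integers $\lfloor\sqrt m\,u_j^*\rfloor$, $j\in J$, have absolute sum at most $\sqrt{m|J|}+|J|\le2m$.
They are therefore drawn with probability at least $12^{-m}$.
Call $j$ heavy if $m(u_j^*)^2>1$.
There are fewer than $m$ heavy coordinates, so they receive distinct colors with probability at least $m!/m^m\ge e^{-m}$.
In that event we require $n_c=\lfloor m(u_j^*)^2\rfloor$ if class $c$ contains a heavy coordinate $j$, and $n_c=0$ otherwise.
These values sum to at most $m$, so they are drawn with probability at least $4^{-m}$.
Take the heavy coordinates as leaders, and any leader in each remaining class.
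Thus, with probability at least $(48e)^{-m}\ge e^{-5m}$, we have $\sum_c n_c\le m$ and $u^*$ belongs to a configuration.
Assume this from now on.

\emph{Step 2: convex relaxation.}
Let $\mathcal K$ be the convex hull of the points $(u,\norm{u}^2)$ over all configurations.
A linear function is easy to minimize over $\mathcal K$.
For each coordinate and each status, leader or not, we minimize a univariate quadratic over at most two intervals, and then choose the best leader in each class.
The same computation detects when there is no configuration.

Every configuration has $\norm{u}^2\le d+1$, so $\mathcal K$ has diameter $O(d)$ in $|\cdot|_\Sigma$.
Apply the Frank--Wolfe method to $Q(p)+4\Lambda s/m$ on $\mathcal K$.
Its error after $k$ steps is $O(\Lambda d^2/k)$~\cite[Thm.~1]{Jaggi}.
After $O(md^2)$ steps, we obtain $\bar p=(\bar u,\bar s)$ with
\begin{align}
 Q(\bar p)+\frac{4\Lambda\bar s}{m}\le Q(p^*)+\frac{4\Lambda}{m}+\frac{\Lambda}{2m}. \label{eq:FW}
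\end{align}
The method also represents $\bar p$ as $\E(Y,\norm{Y}^2)$, for an explicit random configuration $Y$ with $O(md^2)$ possible values.

\emph{Step 3: rounding.}
Independently in each class, draw a leader with the same law as the leader of $Y$.
Let $I_j$ indicate that $j$ is a leader.
Given $I=(I_j)$, draw the coordinates $X_j$ independently, each from the law of $Y_j$ conditioned on $j$ having status $I_j$.
Then $X$ is a configuration, and each $X_j$ has the law of $Y_j$.
Hence $\E(X,\norm{X}^2)=\bar p$.

For any functions $\phi_j=\phi_j(X_j,I_j)$, we claim that
\begin{align}
 \Var\sum_j\phi_j\le2\sum_j\Var\phi_j. \label{eq:var}
\end{align}
Given $I$, the $\phi_j$ are independent, and $\E[\phi_j\mid I]$ is an affine function of $I_j$.
The matrix $V=\Cov I$ has nonpositive off-diagonal entries and zero row sums.
Thus $2\diag(V_{jj})-V$ is diagonally dominant, and $V\preceq2\diag(V_{jj})$.
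The law of total variance now gives~\eqref{eq:var}.

Linear functions $\phi_j$ yield $\Cov X\preceq2\diag(\Var X_j)$.
We have $\Var X_j\le1/(4m)$ for $j\in J$, and $\Sigma_{jj}\le1/m$ for $j\notin J$.
Therefore
\begin{align*}
 \tr(\Sigma\Cov X)\le\frac{1}{2m}+\frac{2\bar s}{m}.
\end{align*}
Next take $\phi_j=X_j^2-I_jn_{c(j)}/m$.
Then $0\le\phi_j\le\min\{1/m,X_j^2\}$, and $\norm{X}^2-\sum_j\phi_j$ is constant.
So~\eqref{eq:var} gives $\Var\norm{X}^2\le2\bar s/m$.
Together with~\eqref{eq:FW}, these bounds yield
\begin{align*}
 \E Q(X,\norm{X}^2)=Q(\bar p)+\Lambda\bigl(\tr(\Sigma\Cov X)+\Var\norm{X}^2\bigr)\le Q(p^*)+\frac{5\Lambda}{m}.
\end{align*}
Finally, fix the leaders and then the coordinates one at a time, never increasing the conditional expectation of $Q$.
Each term of $Q(X,\norm{X}^2)$ involves at most two coordinates, so these expectations take polynomially many operations.
The resulting point satisfies~\eqref{eq:sub}.
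\end{proof}

\subsection{Bound in Terms of the Dual Coefficients}\label{sec:coef}
Variant I hopes that $z$ is the sample nearest to $x^*$.
Then every distance $\norm{x^*-x_i}$ has a known lower bound, which limits the curvature of the $i$th term.
Put
\begin{align*}
 \lambda_i=\tfrac14\max\{1,\norm{v_i}^2\},\qquad
 \Sigma=\frac{1}{16\Ca}\sum_i\frac{|a_i|}{\lambda_i^2}\,v_iv_i^\top,\qquad
 \Lambda=160\,\Ca,\qquad m=\lceil42\Lambda/\eta\rceil.
\end{align*}
Since $\norm{v_i}^2\le16\lambda_i^2$, we have $\tr\Sigma\le1$.
With $t_i=\max\{\ell_i(\hat p),\lambda_i\}$, the affine part of $Q$ is
\begin{align*}
 A(p)=\sum_i a_i\bigl[\kappa(R^2t_i)+R^2\kappa'(R^2t_i)(\ell_i(p)-t_i)\bigr].
\end{align*}
This subproblem is a DCA step.
Indeed, continue the $i$th term of $F$ linearly below $\ell_i=\lambda_i$, and call the result $\tilde F$.
Up to a constant, $Q$ is the DCA objective at $\hat p$ for the decomposition $\tilde F=G-H$ with $G=\Lambda|\cdot|_\Sigma^2$.
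In contrast to the isotropic quadratic used in~\cite{KOT}, the trace of the Hessian of $G$ does not grow with $d$.

\begin{proposition}[Success Probability of Variant I]\label{prop:I}
A trial of variant I returns an $\eta$-minimizer with probability at least $e^{-6m}/(2n(T+1))$.
\end{proposition}

\begin{proof}
With probability at least $1/(n(T+1))$, the anchor $z$ is a sample nearest to $x^*$, and $t$ is the largest index with $\norm{x^*-z}\le R_t$.
If $t=T$, Lemma~\ref{lem:target} applies.
Otherwise $1/2\le\norm{u^*}\le1$.
Since $z$ is nearest, $\norm{u^*-v_i}\ge\norm{u^*}$, and hence also $\norm{v_i}\le2\norm{u^*-v_i}$.
Thus $\ell_i(p^*)=\norm{u^*-v_i}^2\ge\lambda_i$.
It follows that $t_i$ lies between $\ell_i(\hat p)$ and $\ell_i(p^*)$, so that
\begin{align}
 |\ell_i(p)-t_i|\le|\ell_i(p)-\ell_i(\hat p)|+|\ell_i(p^*)-\ell_i(\hat p)|. \label{eq:clip}
\end{align}
For any $p$ and $p'$, we have $(\ell_i(p)-\ell_i(p'))^2\le5(s-s')^2+5\ip{u-u'}{v_i}^2$.
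Since $\lambda_i\ge1/4$, summation gives
\begin{align}
 \sum_i\frac{|a_i|}{\lambda_i^2}(\ell_i(p)-\ell_i(p'))^2\le80\,\Ca\,|p-p'|_\Sigma^2. \label{eq:metric}
\end{align}
Put $\delta=|p^*-\hat p|_\Sigma$.
By Lemma~\ref{lem:taylor}, \eqref{eq:clip} and~\eqref{eq:metric}, every $p$ with $s\ge\norm{u}^2$ satisfies
\begin{align*}
 |F(p)-A(p)|\le\sum_i\frac{|a_i|}{\lambda_i^2}(\ell_i(p)-t_i)^2\le\Lambda\bigl(|p-\hat p|_\Sigma^2+\delta^2\bigr).
\end{align*}
Hence $F(p)\le Q(p)+\Lambda\delta^2$ and $Q(p^*)\le F(p^*)+3\Lambda\delta^2$.

By Lemma~\ref{lem:start} and Proposition~\ref{prop:sub}, both $\delta^2\le4/m$ and~\eqref{eq:sub} hold with probability at least $e^{-6m}/2$.
In that event,
\begin{align*}
 F(p)\le\f(x^*)+21\Lambda/m\le\f(x^*)+\eta/2,
\end{align*}
and~\eqref{eq:suffices} completes the proof.
\end{proof}

\subsection{Bound in Terms of the Weight Norm}\label{sec:norm}
When $B$ is much smaller than $\Ca$, the terms of $\f$ cancel and cannot be estimated one by one.
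Variant II instead moves the anchor toward $x^*$ through successively finer scales.
At each scale it searches only the directions to which $\f$ is sensitive.

Let $B_\gamma^2=\sum_{i,j}a_ia_je^{-\gamma\norm{x_i-x_j}^2}$, so that $\int B_\gamma^2\,d\nu=B^2$.
For an anchor $z$ and a radius $R$, put $\sigma=2\gamma R^2$ and $q=\sigma/(1+\sigma)$, and define
\begin{align}
 \Gamma_\gamma=q^2\sum_{i,j}a_ia_j\,e^{-\gamma\norm{x_i-x_j}^2-q\ip{v_i}{v_j}}\,v_iv_j^\top,\qquad
 \Gamma=\int\Gamma_\gamma\,d\nu(\gamma). \label{eq:Gamma}
\end{align}
Let $\tau=\eta/120$, and note that $\tau\le B$.
Let $P(z,R)$ be the orthogonal projector onto the eigenspaces of $\Gamma$ with eigenvalues greater than $\tau^2$, and let $k(z,R)$ be its rank.
The next lemma shows that, apart from one direction per scale, all scales together have only $O(B^2/\tau^2)$ such directions.

\begin{lemma}[Rank Bound over All Scales]\label{lem:budget}
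We have $\Gamma_\gamma\succeq0$ and $\tr\Gamma\le B^2$.
Moreover, if $L\le T$ and $\norm{z_t-x^*}\le R_t$ for $0\le t<L$, then
\begin{align*}
 \sum_{t<L}k(z_t,R_t)\le T+8B^2/\tau^2.
\end{align*}
\end{lemma}

\begin{proof}
Fix $\gamma$, and put $\xi_i=\sqrt{2\gamma}\,(x_i-x^*)$.
For $\zeta\in\R^d$ and $\beta\in[0,1]$, define the $n\times n$ matrix
\begin{align*}
 K^{\zeta,\beta}_{ij}
 &=\exp\bigl(-\tfrac12\norm{\xi_i-\xi_j}^2-\beta\ip{\xi_i-\zeta}{\xi_j-\zeta}\bigr)\\
 &=e^{-\norm{\xi_i-\zeta}^2/2}\,e^{-\norm{\xi_j-\zeta}^2/2}\,e^{(1-\beta)\ip{\xi_i-\zeta}{\xi_j-\zeta}},
\end{align*}
and let $E_\zeta(\beta)=a^\top K^{\zeta,\beta}a$.
By the Schur product theorem, $K^{\zeta,\beta}\succeq0$, and $E_\zeta$ is a power series in $1-\beta$ with nonnegative coefficients.
Thus $E_\zeta$ is nonnegative, nonincreasing and convex on $[0,1]$, with $E_\zeta(0)=B_\gamma^2$.

Now take $\zeta=\sqrt{2\gamma}\,(z-x^*)$ and $\beta=1/(1+\sigma)$.
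Then $\xi_i-\zeta=\sqrt\sigma\,v_i$ and $\beta\sigma=q$, so
\begin{align*}
 \Gamma_\gamma=q\beta\sum_{i,j}a_ia_jK^{\zeta,\beta}_{ij}(\xi_i-\zeta)(\xi_j-\zeta)^\top\succeq0.
\end{align*}
By convexity, $\tr\Gamma_\gamma=q\beta|E_\zeta'(\beta)|\le E_\zeta(0)-E_\zeta(\beta)\le B_\gamma^2$.
Integration over $\gamma$ proves the first claim.

Next suppose $\norm{z-x^*}\le R$, so that $\beta\norm{\zeta}^2\le\beta\sigma\le1$.
Expanding the exponents verifies the identity
\begin{align*}
 e^{\beta\norm{\zeta}^2}K^{0,\beta/2}_{ij}=K^{\zeta,\beta}_{ij}\,\exp\bigl(\tfrac\beta2\ip{\xi_i-2\zeta}{\xi_j-2\zeta}\bigr).
\end{align*}
The last factor is the all-ones matrix plus a positive semidefinite matrix.
The Schur product theorem therefore gives $K^{\zeta,\beta}\preceq e\,K^{0,\beta/2}$, and the right-hand side does not depend on the anchor.

Let $\Pi$ be the orthogonal projector onto $(z-x^*)^\perp$.
Then $\Pi\zeta=0$, and the Gram matrix of the $\Pi\xi_i$ is dominated by that of the $\xi_i$.
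Two more applications of the Schur product theorem yield
\begin{align*}
 \tr(\Pi\Gamma_\gamma\Pi)
 =q\beta\sum_{i,j}a_ia_jK^{\zeta,\beta}_{ij}\ip{\Pi\xi_i}{\Pi\xi_j}
 \le e\,q\beta\sum_{i,j}a_ia_jK^{0,\beta/2}_{ij}\ip{\xi_i}{\xi_j}
 =e\,q\beta\,|E_0'(\beta/2)|.
\end{align*}
Let $\beta'=1/(1+4\sigma)$ be the value of $\beta$ at radius $2R$.
Then $\beta-\beta'=3\sigma\beta\beta'\ge\frac34q\beta$.
By the convexity of $E_0$ and $8e/3<8$,
\begin{align*}
 \tr(\Pi\Gamma_\gamma\Pi)\le8\bigl[E_0(\beta'/2)-E_0(\beta/2)\bigr].
\end{align*}
The function $E_0$ is the same for all the pairs $(z_t,R_t)$, and $2R_t=R_{t-1}$.
The right-hand sides therefore telescope to at most $8B_\gamma^2$.
Since $\Pi$ does not depend on $\gamma$, the quantities $\tr(\Pi\Gamma\Pi)$ of these pairs sum to at most $8B^2$.

Finally, the range of $P(z,R)$ meets the range of $\Pi$ in a subspace of dimension at least $k(z,R)-1$.
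Hence $(k(z,R)-1)\tau^2\le\tr(\Pi\Gamma\Pi)$, and summation proves the second claim.
\end{proof}

The walk used in variant II is
\begin{align}
 z_{t+1}=z_t+g_t\qquad(0\le t<T), \label{eq:walk}
\end{align}
where $g_t$ is uniform in the ball of radius $5R_t/4$ about the origin in the range of $P_t=P(z_t,R_t)$.
Call the index $t$ \emph{adapted} if $\norm{x^*-z_t}\le R_t$ and either $t=T$ or
\begin{align*}
 \norm{(I-P_t)(x^*-z_t)}\ge R_t/4.
\end{align*}

\begin{lemma}[Existence of an Adapted Scale]\label{lem:walk}
Let $N=T+8B^2/\tau^2$.
If $\norm{x^*-z_0}\le R_0$, then some index is adapted with probability at least $5^{-N}$.
\end{lemma}

\begin{proof}
Write $k_t=k(z_t,R_t)$.
Consider a history $z_0,\dots,z_t$ with $\norm{x^*-z_l}\le R_l$ for all $l\le t$.
We show by backward induction on $t$ that, given this history, some index is adapted with probability at least $5^{-N+k_0+\dots+k_{t-1}}$.

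If $t$ is adapted, this holds because the exponent is nonpositive by Lemma~\ref{lem:budget}.
This covers $t=T$.
Otherwise $t<T$ and $\norm{(I-P_t)(x^*-z_t)}<R_t/4$.
By comparing volumes, $g_t$ lies within $R_t/4$ of $P_t(x^*-z_t)$ with probability $5^{-k_t}$.
In that event $\norm{x^*-z_{t+1}}\le R_{t+1}$, and the induction hypothesis gives the claim.
\end{proof}

At an adapted index $t<T$, a fixed fraction of $x^*-z_t$ lies in insensitive directions.
This turns out to make $F$ stable near $p^*$, uniformly in the kernel width.
From now on, put
\begin{align*}
 \Sigma=\Gamma/B^2,\qquad A=0,\qquad\Lambda=1,\qquad m=\lceil(500B/\tau)^2\rceil.
\end{align*}
We write $\norm{h}_\Gamma=(h^\top\Gamma h)^{1/2}$, and similarly for $\Gamma_\gamma$.

\begin{lemma}[Stability at an Adapted Scale]\label{lem:stable}
Let $P=P(z,R)$, and suppose $\norm{u^*}\le1$ and $\norm{(I-P)u^*}\ge1/4$.
If $p=(u,s)$ satisfies $s\ge\norm{u}^2$ and $|p-p^*|_\Sigma\le\tau/(100B)$, then $|F(p)-F(p^*)|\le60\tau$.
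\end{lemma}

\begin{proof}
The hypothesis gives
\begin{align*}
 \norm{u-u^*}_\Gamma\le\frac{\tau}{100},\qquad
 \norm{P(u-u^*)}\le\frac1{100},\qquad
 |s-s^*|\le\frac{\tau}{100B}\le\frac1{100},
\end{align*}
where $s^*=\norm{u^*}^2$.
Put $D=(s-\norm{Pu}^2)^{1/2}$.
Then $s\le1.01$ and $D^2\ge\frac1{16}-0.01-0.0201\ge\frac1{36}$.
Write $F=\int F_\gamma\,d\nu$ as in Lemma~\ref{lem:grad}.
We estimate each $F_\gamma$ and then integrate, using $\int\norm{h}_{\Gamma_\gamma}d\nu\le\norm{h}_\Gamma$ and $\int B_\gamma\,d\nu\le B$.

First, we remove the insensitive component of $u$.
If it is nonzero, let $h$ be its unit direction, so that $\norm{h}_\Gamma\le\tau$.
Its length is at most $D$.
Applying Lemma~\ref{lem:grad} along the path $\theta\mapsto(Pu+\theta h,s)$ gives
\begin{align*}
 |F_\gamma(u,s)-F_\gamma(Pu,s)|\le2(1+\sigma)\norm{h}_{\Gamma_\gamma}\int_0^De^{-\sigma(D^2-\theta^2)/2}\,d\theta.
\end{align*}
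Since $D^2-\theta^2\ge D(D-\theta)$, the integral is at most $\min\{D,2/(\sigma D)\}$.
The right-hand side is therefore at most $2(D+2/D)\norm{h}_{\Gamma_\gamma}\le26\norm{h}_{\Gamma_\gamma}$.
Hence $|F(u,s)-F(Pu,s)|\le26\tau$.
The same bound holds for $(u^*,s^*)$.

Second, we move along the segment from $(Pu^*,s^*)$ to $(Pu,s)$.
By concavity, each point $(u',s')$ of it has $s'-\norm{u'}^2\ge1/36$.
Moreover, $(1+\sigma)e^{-\sigma/72}\le1+72/e<28$.
Lemma~\ref{lem:grad} and integration over $\gamma$ thus give
\begin{align*}
 |F(Pu,s)-F(Pu^*,s^*)|\le56\norm{P(u-u^*)}_\Gamma+14B|s-s^*|\le0.7\tau,
\end{align*}
where we used that $P$ commutes with $\Gamma$.
The three bounds add up to less than $60\tau$.
\end{proof}

\begin{proposition}[Success Probability of Variant II]\label{prop:II}
A trial of variant II returns an $\eta$-minimizer with probability at least $5^{-N}e^{-6m}/(2n(T+1))$.
\end{proposition}

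\begin{proof}
By Lemmas~\ref{lem:target} and~\ref{lem:walk}, the index $t$ drawn by the trial is adapted with probability at least $5^{-N}/(n(T+1))$.
If $t=T$, Lemma~\ref{lem:target} applies.
Otherwise, by Lemma~\ref{lem:start} and Proposition~\ref{prop:sub}, with probability at least $e^{-6m}/2$ we have $|p^*-\hat p|_\Sigma^2\le4/m$ and $|p-\hat p|_\Sigma^2\le9/m$.
Then $|p-p^*|_\Sigma\le5/\sqrt m\le\tau/(100B)$.
Lemma~\ref{lem:stable} gives $F(p)\le\f(x^*)+\eta/2$, and~\eqref{eq:suffices} completes the proof.
\end{proof}

\subsection{Global Guarantee and Its Evaluation before Training}\label{sec:main}
\begin{theorem}[Global Minimization of the Prediction Function]\label{thm:main}
There is an absolute constant $c$ with the following property.
Let $r=\min\{\Ca/\eta,\norm{w}^2/\eta^2\}$, and use the variant of Algorithm~\ref{alg:trial} that corresponds to the smaller term.
In both cases (Box) and (Conv), the best point among $x_0$ and the outputs of
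\begin{align*}
 \lceil n\,\Delta^4\,2^{cr}\rceil
\end{align*}
independent trials is an $\eta$-minimizer with probability at least $2/3$.
Each trial uses $\mathrm{poly}(n,d,r,\log\Delta)$ operations and, in case (Conv), one convex minimization over $\Omega$.
In particular, for the Gaussian kernel the total cost is
\begin{align*}
 2^{O(r)}\,\mathrm{poly}\bigl(n,d,\log(4\Ca/\eta)\bigr),
\end{align*}
uniformly in $\gamma$ and in the size of $\Omega$.
\end{theorem}

\begin{proof}
In variant I, $m=O(\Ca/\eta)$.
In variant II, both $m$ and $N-T$ are $O(B^2/\eta^2)$.
Moreover, $(T+1)5^T\le10^T\le10\Delta^4$ and $r\ge1/4$.
Unless $x_0$ is already an $\eta$-minimizer, Propositions~\ref{prop:I} and~\ref{prop:II} therefore show that a trial succeeds with probability at least $2/(n\Delta^42^{cr})$, for a suitable absolute constant $c$.
All trials fail with probability at most $e^{-2}<1/3$.
The cost of a trial follows from its description and Proposition~\ref{prop:sub}.
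The last claim follows from~\eqref{eq:Delta} and $B/\eta\le\max\{1,r\}$.
\end{proof}

For Gaussian and fixed Mat\'ern kernels on a box, the global problem is thus solvable with polynomially many operations whenever $r=O(\log(nd))$.
Separate length scales for the coordinates are covered as well, since rescaling maps boxes to boxes.

\begin{corollary}[Guarantee before Training]\label{cor:pre}
For every trained SVR model and every $b'\in\R$,
\begin{align*}
 r\le\min\Bigl\{\frac{nC}{\eta},\ \frac{C}{\eta^2}\sum_{i=1}^n\max\{|y_i-b'|-\varepsilon,0\}\Bigr\}.
\end{align*}
\end{corollary}

\begin{proof}
The first bound follows from $|a_i|\le C$.
Complementary slackness gives $a_i(y_i-\f(x_i)-b)\ge\varepsilon|a_i|$.
Since $\sum_ia_i=0$, we obtain
\begin{align*}
 B^2=\sum_ia_i\f(x_i)\le\sum_i\bigl(a_i(y_i-b')-\varepsilon|a_i|\bigr)\le\sum_i|a_i|\bigl(|y_i-b'|-\varepsilon\bigr),
\end{align*}
which gives the second bound.
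\end{proof}

For the Gaussian kernel, the output of Theorem~\ref{thm:main} can serve as the initial point of the DCA in~\cite{KOT}.
For $\rho>2\gamma e^{-3/2}$, that iteration never increases $\f$, and its accumulation points are critical~\cite[Cors.~4.4 and~4.5]{KOT}.
When the search succeeds, they are therefore critical points that are also $\eta$-minimizers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the Exponent}\label{sec:lower}
This section shows that the order of the exponent in Theorem~\ref{thm:main} cannot be lowered.
In the hard instances, $\Ca/\eta$ and $B^2/\eta^2$ are bounded simultaneously.
Consequently, on the class of models with $\Ca/\eta\le r_1$ and $B^2/\eta^2\le r_2$, the optimal exponent has order $\min\{r_1,r_2\}$.

\subsection{Realization by Training}
The following lemma ensures that the hard instances are actual SVR models.

\begin{lemma}[Realization as a Trained Model]\label{lem:train}
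Suppose the $x_i$ are distinct, $a_i\in\{-1,1\}$, $\sum_ia_i=0$, and $|\f(x_i)|<1$ for all $i$.
Then training with $C=1$ and labels $y_i=(1+\varepsilon)a_i$ produces the coefficients $a_i$.
\end{lemma}

\begin{proof}
With $b=0$, we have $a_i(y_i-\f(x_i))>\varepsilon$ for every $i$.
Every sample thus lies outside the tube on the side given by $a_i$, and its multiplier equals $C$.
Together with $\sum_ia_i=0$, these are the optimality conditions of the training problem.
The optimal $w$ is unique by strict convexity.
It determines the coefficients because the kernels~\eqref{eq:kernel} are strictly positive definite.
\end{proof}

\subsection{Lower Bound for Boxes}
We use the randomized Gap Exponential Time Hypothesis (Gap-ETH)~\cite{Dinur,MR}, which concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses.
It states that, for some $c_0,\delta_0>0$, no randomized algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\delta_0$ of the clauses.
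The L-reduction from Max-3SAT to Max-Cut~\cite{PY} produces graphs with $O(N)$ edges.
Parallel edges can be removed by replacing every edge with a path of length three.
Gap-ETH therefore gives constants $c_1,\delta>0$ such that no randomized algorithm with running time $O(2^{c_1M})$ finds a cut within $\delta M$ of the maximum in every simple graph with $M$ edges.

\begin{theorem}[Lower Bound for Boxes]\label{thm:box}
Fix any kernel of the form~\eqref{eq:kernel}, and assume Gap-ETH.
There are constants $\eta,c>0$ such that no randomized algorithm finds, with probability $2/3$, an $\eta$-minimizer of every trained SVR model over a given cube in time
\begin{align*}
 2^{c\max\{\Ca/\eta,\,B^2/\eta^2\}}
\end{align*}
times a polynomial in the input length.
This holds already for $C=1$.
\end{theorem}

\begin{proof}
Take a simple graph on $\{1,\dots,d\}$ with $M$ edges and no isolated vertices, so that $d\le2M$.
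For each edge $\{j,l\}$ and all signs $\epsilon,\epsilon'\in\{-1,1\}$, place a sample at $\epsilon e_j+\epsilon'e_l$ with coefficient $\epsilon\epsilon'$.
The edge contributes
\begin{align*}
 f_{jl}(x)=\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\,\kappa\bigl(2+\norm{x}^2-2\epsilon x^{(j)}-2\epsilon'x^{(l)}\bigr)
\end{align*}
to $\f$, where $x^{(j)}$ denotes the $j$th coordinate of $x$.
This vanishes if $x^{(j)}x^{(l)}=0$, so at each sample only its own edge contributes.
Hence $|\f(x_i)|=1-2\kappa(4)+\kappa(8)<1$, as $\kappa$ is positive, convex and decreasing.
Lemma~\ref{lem:train} applies, and we have $\Ca=4M$ and $B^2\le4M$.

Let $\mu=16\kappa''(2)>0$.
Choose a rational $\theta\in(0,1/10)$ such that $|\kappa''(t)/\kappa''(2)-1|\le\delta/2$ whenever $|t-2|\le5\theta$.
Put $h=\theta/\lceil\sqrt d\rceil$ and $\Omega=[-h,h]^d$.
For $x\in\Omega$, the mean value theorem for second differences gives $f_{jl}(x)=16x^{(j)}x^{(l)}\kappa''(t)$ for some $t$ with $|t-2|\le\theta^2+4h\le5\theta$.
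Thus, with $g(\xi)=\sum_{\{j,l\}}\xi_j\xi_l$ summed over the edges,
\begin{align*}
 |\f(h\xi)-\mu h^2g(\xi)|\le\mu h^2\delta M/2\qquad(\xi\in[-1,1]^d).
\end{align*}

Fix a positive rational $\eta\le\mu\theta^2\delta/8$.
Since $h^2M\ge\theta^2/8$, we have $\eta\le\mu h^2\delta M$.
An $\eta$-minimizer $h\xi$ therefore satisfies $g(\xi)\le\min g+2\delta M$.
The function $g$ is affine in each coordinate, so we can move $\xi$ to a vertex of $[-1,1]^d$ without increasing $g$.
At a vertex, $g$ equals $M$ minus twice the size of the corresponding cut.
We thus obtain a cut within $\delta M$ of the maximum.
Since $\eta$ is a constant, both $\Ca/\eta$ and $B^2/\eta^2$ are $O(M)$, and a sufficiently small $c$ contradicts Gap-ETH.
\end{proof}

\subsection{Lower Bound for Convex Sets}
We now give the algorithm the whole model, unlimited computation, and an oracle for the Euclidean projection onto $\Omega$.
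This oracle also answers membership and separation queries.

\begin{theorem}[Unconditional Lower Bound]\label{thm:oracle}
Let $d$ be even, $\kappa(t)=e^{-t/2}$, and $\eta=1/4$.
There are two trained SVR models and a family of convex bodies, each lying between the centered balls of radii $1/4$ and $1$, such that:
\begin{itemize}
 \item[(i)] the first model has $\Ca/\eta=8d$ and $B^2/\eta^2\le16d$, and satisfies $\fmin\le-\eta$ on every body;
 \item[(ii)] the second model has $\Ca/\eta=8$.
\end{itemize}
For either model, a randomized algorithm that finds an $\eta$-minimizer on every body with probability $2/3$ needs at least $\frac23e^{d/64}-1$ queries in the worst case.
\end{theorem}

\begin{proof}
Let $\Omega_0$ be the centered ball of radius $1/4$.
Let $v$ be a unit vector whose first $d/2$ coordinates are $\pm\sqrt{2/d}$ and whose other coordinates vanish.
The bodies are $\Omega_v=\operatorname{conv}(\Omega_0\cup\{v\})$.

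For the first model, place samples at $\pm e_j$, with coefficient $-1$ for $j\le d/2$ and $+1$ otherwise.
Then
\begin{align*}
 \f(x)=2e^{-(1+\norm{x}^2)/2}\Bigl[\sum_{j>d/2}(\cosh x^{(j)}-1)-\sum_{j\le d/2}(\cosh x^{(j)}-1)\Bigr].
\end{align*}
At the samples, $|\f|=2e^{-1}(\cosh1-1)<1/2$.
Hence Lemma~\ref{lem:train} applies, $\Ca=2d$, and $B^2\le d$.
From $\cosh t-1\ge t^2/2$, we get $\f(v)\le-e^{-1}<-0.36$.
From $\sum_j(\cosh x^{(j)}-1)\le\cosh\norm{x}-1$, we get $\f>-0.04$ on $\Omega_0$.

The second model is $\f(x)=e^{-\norm{x}^2/2}-e^{-\norm{x-10e_1}^2/2}$.
Lemma~\ref{lem:train} applies again, $\f(v)<0.61$, and $\f>0.96$ on $\Omega_0$.
For both models, therefore, no point of $\Omega_0$ is an $\eta$-minimizer on $\Omega_v$.

Suppose the algorithm makes at most $L$ queries.
Fix its random choices and run it with the oracle of $\Omega_0$.
Its queries and its output are at most $L+1$ points that do not depend on $v$.
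Now draw the signs of $v$ uniformly.
By Hoeffding's inequality, all of these points $x$ satisfy $\ip{x}{v}\le\norm{x}/4$ with probability at least $1-(L+1)e^{-d/64}$.

If such a point lies outside $\Omega_0$, then $\Omega_v$ is contained in the half-space $\{x':\ip{x}{x'}\le\norm{x}/4\}$.
So $x\notin\Omega_v$, and its projection onto $\Omega_v$ is $x/(4\norm{x})$, as it is for $\Omega_0$.
The run on $\Omega_v$ is thus the same, and its output is either infeasible or in $\Omega_0$.
Success with probability $2/3$ requires $(L+1)e^{-d/64}\ge2/3$.
\end{proof}

Part (i) matches Theorem~\ref{thm:main} in case (Conv).
Part (ii) shows that, without a condition on $\fmin$, general convex sets need exponentially many queries in $d$ even when $r$ is bounded.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
We asked whether the cost of globally minimizing an RBF-SVR prediction function can be read off from the trained model.
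Up to polynomial factors, the worst-case cost is $2^{\Theta(r)}$ with $r=\min\{\Ca/\eta,\norm{w}^2/\eta^2\}$.
On boxes, this holds for the Gaussian, Mat\'ern and rational quadratic kernels alike, with a lower bound that assumes Gap-ETH.
For the Gaussian kernel on convex sets with $\fmin\le-\eta$, it holds unconditionally in the oracle model.

The dual-coefficient sum singled out in~\cite{KOT} therefore also controls the global problem, once it is measured against the tolerance.
The kernel width enters the exponent only through the trained values of $\Ca$ and $\norm{w}$, and both can be bounded in advance through $C$.
Reducing the absolute constants to a practical size remains open.

\appendix
\section*{Appendix}
\section{Remainder and derivative bounds for RBF kernels}

\begin{lemma}[Scale-Free Remainder Bound]\label{lem:taylor}
For every kernel of the form~\eqref{eq:kernel}, every $t>0$ and every $t'\ge0$,
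\begin{align*}
 0\le\kappa(t')-\kappa(t)-\kappa'(t)(t'-t)\le\frac{(t'-t)^2}{t^2}.
\end{align*}
\end{lemma}

\begin{proof}
By integration against $\nu$ and rescaling, it suffices to treat $\kappa(t)=e^{-t}$.
The remainder then equals
\begin{align*}
 (t'-t)^2\int_0^1\theta\,e^{-\theta t-(1-\theta)t'}\,d\theta,
\end{align*}
and the integral lies between $0$ and $\int_0^\infty\theta e^{-\theta t}\,d\theta=t^{-2}$.
\end{proof}

\begin{lemma}[Derivatives of the Lifted Gaussian Function]\label{lem:grad}
With $\sigma$, $q$ and $\Gamma_\gamma$ as in~\eqref{eq:Gamma}, let $F_\gamma(p)=\sum_ia_ie^{-\sigma\ell_i(p)/2}$.
Suppose $\norm{u}^2\le s\le1.01$, and put $\omega=e^{-\sigma(s-\norm{u}^2)/2}$.
Then, for every $h\in\R^d$,
\begin{align*}
 |\partial_sF_\gamma|\le\tfrac12\sigma\omega B_\gamma,\qquad
 |\ip{\nabla_uF_\gamma}{h}|\le2(1+\sigma)\,\omega\,\norm{h}_{\Gamma_\gamma}.
\end{align*}
\end{lemma}

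\begin{proof}
We have $\partial_sF_\gamma=-\sigma F_\gamma/2$ and $F_\gamma=\omega\sum_ia_ie^{-\gamma\norm{z+Ru-x_i}^2}$.
The first bound therefore follows from~\eqref{eq:rkhs} for the Gaussian kernel.

For the second, put $c_i=a_ie^{-\sigma\norm{v_i}^2/2}\ip{h}{v_i}$, so that
\begin{align*}
 \ip{\nabla_uF_\gamma}{h}=\sigma e^{-\sigma s/2}\sum_ic_ie^{\sigma\ip{u}{v_i}}.
\end{align*}
The Cauchy--Schwarz inequality for the positive definite kernel $e^{q\sigma\ip{\cdot}{\cdot}}$, applied at the point $u/q$, gives
\begin{align*}
 \Bigl|\sum_ic_ie^{\sigma\ip{u}{v_i}}\Bigr|^2
 \le e^{\sigma\norm{u}^2/q}\sum_{i,j}c_ic_je^{q\sigma\ip{v_i}{v_j}}
 =e^{\sigma\norm{u}^2/q}\,\frac{\norm{h}_{\Gamma_\gamma}^2}{q^2}.
\end{align*}
The equality uses $q\sigma=\sigma-q$ and $\gamma\norm{x_i-x_j}^2=\sigma\norm{v_i-v_j}^2/2$.
Since $\sigma/q=1+\sigma$, we obtain
\begin{align*}
 |\ip{\nabla_uF_\gamma}{h}|\le(1+\sigma)\,\omega\,e^{\norm{u}^2/2}\norm{h}_{\Gamma_\gamma},
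\end{align*}
and $e^{\norm{u}^2/2}<2$ completes the proof.
\end{proof}

\end{document}
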